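# Identification of Stochastic Regular Tree Languages in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrasco, Oncina and Calera-Rubio showed that the canonical acceptor of a stochastic regular tree language can be identified in the limit from random positive examples. We give an algorithm that keeps this guarantee and also converges after polynomially many examples, for every automaton structure, unless the transition probabilities fall in a set of small measure. The bound depends on the size of the automaton, the expected size of a tree and the frequency of the rarest transition. It involves no distinguishability parameter and no singular value. The exceptional set cannot be removed unless parity with noise is learnable in polynomial time.

**Keywords:** grammatical inference, stochastic tree automata, smoothed analysis

## 1. Introduction

A guarantee of identification in the limit does not say how much data is needed. Carrasco, Oncina and Calera-Rubio (2001) proved such a guarantee for stochastic deterministic tree automata, with an algorithm whose cost is linear in the sample. Denis and Habrard (2007) extended identification in the limit to rational stochastic tree languages. Polynomial algorithms are known when the learner may ask queries (Fisman, Nitay, & Ziv-Ukelson, 2023).

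With random examples only, the known efficient methods assume that the states are well separated. For strings, the bounds of Ron, Singer and Tishby (1998), Clark and Thollard (2004), Palmer and Goldberg (2007) and Balle, Castro and Gavaldà (2013) depend on a distinguishability parameter. So does the bound of Clark (2006) for a class of context-free grammars. Spectral methods for trees (Bailly, Habrard, & Denis, 2010; Cohen et al., 2014) also cover nondeterministic models, but depend on singular values. Recent results on layered grammars (Ren et al., 2026; Korchinski, Favero, & Wyart, 2026) use a fixed tree shape and random or separated rules. Some restriction seems necessary, because probabilistic automata can encode parity with noise (Kearns et al., 1994).

Smoothed analysis (Spielman & Teng, 2004) asks whether such hard instances survive a small random perturbation. It has been applied to decision trees (Kalai & Teng, 2008) and to hidden Markov models with a well-conditioned transition matrix (Bhaskara et al., 2019). In a related direction, Cheng (2026) learns string automata with a uniformly random transition table from labeled words.

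In this paper the states and transitions are arbitrary, and only the nonzero probabilities are perturbed. Let $m$ be the size of the automaton, $L$ the expected size of a tree, and $\rho$ the probability that a tree uses the rarest transition. Suppose that the probabilities come from independent weights with densities at most $\phi$. We prove that, outside a set of weights of probability $\beta$, the canonical acceptor is identified exactly, with confidence $1-\alpha$, using

$$\operatorname{poly}\big(m,\ L,\ 1/\rho,\ \phi,\ 1/\beta,\ \log(1/\alpha)\big)$$

examples and time. On the exceptional weights, the same algorithm still identifies the target in the limit. To our knowledge, this is the first polynomial bound that covers every structure without a separation assumption.

Two difficulties arise with trees. First, the context of a subtree contains sibling subtrees that the learner cannot yet parse. We therefore merge states tentatively, and use the resulting automaton, even if it is wrong, to build better tests. Second, the structure can force two states to occur in a given position with equal probabilities, whatever the weights. We prove an identity which shows that such a tie, unless both probabilities are one, is visible in the counts of pairs of subtrees.

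Sections 2 and 3 fix the notation. Section 4 presents the algorithm and Section 5 bounds its sampling errors. Section 6 treats the perturbation and proves the main result, Theorem 4. Section 7 gives a family on which the improvement is exponential.

## 2. Regular tree languages

Trees are finite, ordered and labeled. We write $|t|$ for the number of nodes of $t$ and $t_v$ for the subtree at node $v$. Two nodes are *incomparable* if they are distinct and neither is an ancestor of the other. A *context* $z$ is a tree in which one leaf is a hole $\square$, and $z[t]$ is the result of filling the hole with $t$. The context left by removing $t_v$ from $t$ is $t^v$.

A *deterministic tree automaton* (DTA) has finitely many states and transitions $f(q_1,\dots,q_k)\to q$, no two with the same left side. We call $k$ the *rank*, the $q_j$ the *children* and $q$ the *target* of the transition. The *size* $m$ is the sum of $k+1$ over all transitions. Applying the transitions from the leaves upwards assigns a state $\delta(t)$ to some of the trees.

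We place a new unary label $\#$ above every accepted tree. Thus there is a single accepting state $\top$, which is the target of exactly the transitions labeled $\#$ and is never a child. We assume that every state and transition is used in some accepted tree. Then every tree that has a state is a subtree of an accepted tree, and there are fewer than $m$ states and fewer than $m$ transitions.

A set of trees is *pure for $q$* if all of its members that have a state have state $q$.

## 3. Stochastic tree automata

A *stochastic DTA* gives each transition $\tau$ a probability $p(\tau)>0$, with total one over the transitions of each target. A random tree is generated by expanding $\top$ downwards, with independent choices. Let $\pi(t)$ be the product of the probabilities of the transitions used in $t$. The stochastic language $T$ is the restriction of $\pi$ to the accepted trees. This is the model of Carrasco et al. (2001), with their root probabilities carried by the transitions labeled $\#$. Put

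$$L=\mathbb E|t|,\qquad \rho=\min_\tau\Pr[t\text{ uses }\tau],\qquad B=L/\rho .$$

We assume $L<\infty$, which is their spectral radius condition. Then $\pi$ is a probability distribution on the trees of each state $q$, and $\mathbb E_q$ denotes the corresponding expectation.

Let $C_q$, $C_\tau$ and $C(X)$ be the expected numbers of nodes that have state $q$, that use $\tau$, and whose subtree lies in the set $X$. The first two lie in $[\rho,L]\subset[1/B,B]$. If $\tau$ has target $q$, then $C_\tau=p(\tau)C_q$. If $X$ is pure for $q$, then $C(X)=C_q\pi(X)$.

For $\delta(t)=q$, the probability of $z[t]$ factorizes as

$$T(z[t])=C_q\,P_q(z)\,\pi(t), \tag{1}$$

where $P_q$ is a probability distribution on contexts, the *quotient* of $q$. States with the same quotient are *equivalent*. Merging them yields the *canonical acceptor*, which depends only on $T$ and generates $T$ when given suitable probabilities (Carrasco et al., 2001, Section 3). The *distinguishability* $\mu>0$ is the least $\ell_\infty$ distance between two different quotients.

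It is enough to treat ranks at most two. For $k\ge3$, encode $f(t_1,\dots,t_k)$ with new labels as

$$f_{k,k}(\cdots f_{k,3}(f_{k,2}(t_1,t_2),t_3)\cdots,t_k).$$

Introduce one state for each prefix $(f,k,q_1,\dots,q_j)$ of a left side, $2\le j<k$. Each new state is the target of a single transition, and the transition labeled $f_{k,k}$ inherits the original probability. This multiplies $m$ and $L$ by at most three and preserves $\rho$. It also preserves equivalence among the old states. No new state is equivalent to an old one, since only new states occur as first children of $f_{k,j}$ with $j\ge3$. The original canonical acceptor is therefore recovered from the new one by composing transitions. We assume ranks at most two unless stated otherwise.

**Lemma 1.** $\mathbb E|t|^2\le7B^3$ and $\mathbb E|t|^4=O(B^7)$.

**Proof:** Let $M_k=\max_q\mathbb E_q|t|^k$. The first node of state $q$ in preorder exists with probability at least $\rho$, and its subtree has law $\pi$. Hence $M_1\le B$. If $a_v,b_v$ are the sizes of the subtrees at the children of $v$ (zero when absent), then

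$$|t|^k=\sum_v\big[(1+a_v+b_v)^k-a_v^k-b_v^k\big].$$

Given the transition at $v$, the two sizes are independent. Thus $M_2\le B(1+4B+2B^2)\le7B^3$. In general, $M_k\le3^kB\max M_iM_j$, where the maximum is over $i,j<k$ with $i+j\le k$. Induction gives $M_k=O(B^{2k-1})$ for each fixed $k$. □

A *slot* is an expression $\kappa=f(\square)$, $f(\square,r)$ or $f(r,\square)$, where the state $r$ is the *sibling*. Let $\kappa[q]$ be the transition whose left side is $\kappa$ filled with $q$, and put

$$u(q,\kappa)=C_{\kappa[q]}/C_q ,$$

with $u(q,\kappa)=0$ if there is no such transition. Every nonzero value is at least $1/B$. For $q\neq\top$ the values $u(q,\cdot)$ sum to one. If $\kappa=f(\square,r)$, the target of $\kappa[q]$ is $\hat q$, and $\delta(t)=r$, then (1) gives

$$P_q\big(z[f(\square,t)]\big)=u(q,\kappa)\,\pi(t)\,P_{\hat q}(z). \tag{2}$$

The other slots satisfy the same formula, without the factor $\pi(t)$ in the unary case.

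We say that $q$ is *bound* to $\kappa$ if $u(q,\kappa)=1$, and we then call $\hat q$ its *successor*. Successors cannot form a cycle, because trees are finite. Two distinct states are *twins* if they are bound to the same slot.

Finally, let $J(q,s)$ be the expected number of ordered pairs of incomparable nodes with states $q$ and $s$, divided by $C_qC_s$. Suppose that $\kappa[q]$ and $\kappa[q']$ exist and have targets $\hat q$ and $\hat q'$. With $(s_1,s_2,s_3,s_4)=(\hat q,q,\hat q',q')$ and $(e_1,e_2,e_3,e_4)=(1,-1,-1,1)$, put

$$D(q,q',\kappa)=\sum_{a,b=1}^4e_ae_b\,J(s_a,s_b). \tag{3}$$

If one of the two transitions is missing, put $D=0$. The *gap* $\gamma$ of the automaton is the largest number in $[0,1]$ such that

$$\max\Big\{\|P_q-P_{q'}\|_\infty,\ |u(q,\kappa)-u(q',\kappa)|,\ |D(q,q',\kappa)|\Big\}\ge\gamma \tag{4}$$

whenever $q\ne q'$ are not twins and $u(q,\kappa)>0$. Nothing is required of twins. The canonical automaton has $\gamma\ge\mu>0$.

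## 4. Inference algorithm

The algorithm has an integer parameter $K$. In this section we assume

$$K\ge\max\{m,\ B,\ 1/\gamma,\ 8\}, \tag{5}$$

and we put $\eta=K^{-3}$ and $\theta=K^{-22}$.

A *feature* is a function on contexts with $0\le F(z)\le|z|$. Its means at a state, and at a set of trees with $C(X)>0$, are

$$\langle F\rangle_q=\sum_zP_q(z)F(z),\qquad \langle F\rangle_X=\frac1{C(X)}\,\mathbb E\sum_{v:\,t_v\in X}F(t^v). \tag{6}$$

By (1), $\langle F\rangle_X$ is a convex combination of the means at the states of the trees in $X$. By Lemma 1, $\langle F\rangle_q\le\mathbb E|t|^2/C_q\le K^5$.

The *lift* $F^{(h)}$ applies $F$ to the context of the $h$-th ancestor of the hole, and is zero if there is no such ancestor. In particular, $F^{(0)}=F$. If $q$ is bound and has successor $\hat q$, then (2) gives

$$\langle F^{(h+1)}\rangle_q=\langle F^{(h)}\rangle_{\hat q}. \tag{7}$$

The algorithm works in rounds and keeps a growing pool of features. Each feature receives a permanent offset $\xi_F$ on entering the pool. If $\mathcal F_i$ is the pool at the start of round $i$, the *signature* of a state is

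$$\sigma_i(q)=\Big(\big\lfloor(\langle F^{(h)}\rangle_q+\xi_F)/\theta\big\rfloor\Big)_{F\in\mathcal F_i,\ 0\le h\le i}. \tag{8}$$

Each round builds a new DTA $H$ whose states are signatures. As in Clark and Thollard (2004), frequent transitions are added one at a time. A *candidate* is a left side $g$, with children among the states of $H$, for which $H$ has no transition. The set $X(g)$ consists of the trees whose root has the label of $g$ and whose immediate subtrees are sent by the current $H$ to the respective children of $g$. A recorded set $X(g)$ is stored with a copy of $H$, so it does not change afterwards. Figure 1 shows the procedure. The accepting state of its output is the target of the transitions labeled $\#$.

```
algorithm refine
input: K, a source of examples
output: a DTA H
begin algorithm
  pool = indicators of all contexts of K^3 fresh examples
  do ( for i = 1, ..., K )
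     H = empty automaton
     do ( at most K times )
        estimate C(X(g)) for all candidates g on a fresh batch
        if all estimates are below 2η then leave the inner loop
        g = a candidate with the largest estimate
        record X = X(g)
        on a fresh batch, estimate the mean at X of every lift in (8)
        σ = the vector (8) computed from these estimates
        add the transition g → σ to H
     end do
     add the features of round i to the pool
  end do
  return H
end algorithm
```

*Figure 1.* Algorithm `refine`.

The features of a round are built as follows. For each set $X$ recorded in the round, choose one node $v$ of a sample tree with $t_v\in X$. For each $h$ with $0\le h\le\min\{K,\operatorname{depth}(v)\}$, let $x$ be the address of $v$ relative to its $h$-th ancestor, and form the set of trees whose subtree at address $x$ exists and lies in $X$. These sets make up the family $\mathcal Y$.

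Let $\mathcal Y'$ consist of $\mathcal Y$ and all sets $f(Y)$ and $f(Y,Z)$, where $Y,Z\in\mathcal Y$ and $f$ is a label of $H$. The new features are:

- for $Y\in\mathcal Y'$, the number $N_Y(z)$ of nodes that are incomparable with the hole and whose subtree lies in $Y$;
- for each label $f$ of $H$ and each $Z\in\mathcal Y$, three indicators $I$, which test whether the subtree at the parent of the hole is $f(\square)$, lies in $f(\square,Z)$, or lies in $f(Z,\square)$;
- all products $I\cdot N_Y^{(1)}$.

Since $|\mathcal Y|=O(K^2)$ and $|\mathcal Y'|=O(K^5)$, a round adds $O(K^8)$ features.

We call a run *accurate* if the following three conditions hold.

- **(A1)** The first pool contains the indicator of every $z$ such that $P_q(z)\ge1/K$ for some $q$.
- **(A2)** Every estimate of $C(X(g))$ has error at most $\eta$.
- **(A3)** Whenever the states of the trees in a set recorded in round $i$ all have the same signature $\sigma_i$, the computed vector is that signature.

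Round $i$ is *idle* if $\sigma_i(q)=\sigma_i(q')$ implies $\sigma_{i+1}(q)=\sigma_{i+1}(q')$. The algorithm does not need to recognize idle rounds.

A state is *anchored* in a round if some set recorded in that round is pure for it, or if it is the successor of an anchored bound state. The word is borrowed from anchored grammars (see Clark & Fijalkow, 2020), where anchors are assumed to exist. Here they are constructed.

**Lemma 2.** In an accurate run, every anchored state $s$ has a pure set $Y\in\mathcal Y$ with $C(Y)\ge K^{-3}$ and $\pi(Y)\ge K^{-4}$.

**Proof:** Some recorded $X$ is pure for a state $q$ from which $s$ is reached by $h<K$ successor steps. By (A2), $C(X)\ge\eta$. In every accepted tree, every node of state $q$ has an $h$-th ancestor of state $s$, and its address relative to that ancestor is always the same. The set $Y$ formed from $X$ and $h$ is therefore pure for $s$, and $C(Y)=C(X)$. Finally, $\pi(Y)=C(Y)/C_s\ge K^{-4}$. □

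In the next two lemmas we fix an idle round $i$ of an accurate run. "Signature" means $\sigma_i$, and "label of $H$" refers to the end of the round.

**Lemma 3.** Let $q\ne q'$ be anchored states with the same signature. Let $\kappa$ be a slot with $u(q,\kappa)>0$ whose label is a label of $H$ and whose sibling, if any, is anchored. Then $q$ and $q'$ are both bound to $\kappa$.

**Proof:** Suppose not. Then $q$ and $q'$ are not twins, so one of the three terms in (4) is at least $1/K$. Because the round is idle,

$$|\langle F\rangle_q-\langle F\rangle_{q'}|<\theta\qquad\text{for all }F\in\mathcal F_{i+1}. \tag{9}$$

By (A1), this excludes the first term.

Let $Z$ be the set that Lemma 2 gives for the sibling, and let $I$ be the indicator corresponding to $\kappa$ and $Z$. For a unary slot, read $\pi(Z)=1$. By (2),

$$\langle I\rangle_q=u(q,\kappa)\pi(Z)\ge K^{-5},\qquad \langle I\rangle_{q'}=u(q',\kappa)\pi(Z).$$

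If the second term were at least $1/K$, these means would differ by at least $K^{-5}$, contrary to (9).

Hence $|D(q,q',\kappa)|\ge1/K$, and in particular $\kappa[q']$ exists. By (3), there is an $s\in\{\hat q,q,\hat q',q'\}$ such that

$$|J(q,s)-J(q',s)|\ge\frac1{8K}\quad\text{or}\quad|J(\hat q,s)-J(\hat q',s)|\ge\frac1{8K}. \tag{10}$$

The state $s$ has a pure set $Y\in\mathcal Y'$ with $C(Y)\ge K^{-9}$. For $q$ and $q'$ this is Lemma 2. For $\hat q$, apply the label of $\kappa$ to the pure sets of $q$ and of the sibling, which gives $C(Y)\ge C_{\kappa[q]}K^{-8}$. The case of $\hat q'$ is the same.

Given its context, the subtree at a node of state $s$ lies in $Y$ with probability $\pi(Y)$. Therefore $\langle N_Y\rangle_r=C(Y)J(r,s)$ for every state $r$.

In the first case of (10), the means of $N_Y$ at $q$ and $q'$ differ by at least $K^{-11}$, contrary to (9). In the second case, take $F=I\cdot N_Y^{(1)}$. By (2), $\langle F\rangle_q=\langle I\rangle_q\langle N_Y\rangle_{\hat q}$, and likewise for $q'$. Hence

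$$K^{-16}\le\langle I\rangle_q\,\big|\langle N_Y\rangle_{\hat q}-\langle N_Y\rangle_{\hat q'}\big|\le\big|\langle F\rangle_q-\langle F\rangle_{q'}\big|+\big|\langle I\rangle_q-\langle I\rangle_{q'}\big|\,\langle N_Y\rangle_{\hat q'}<\theta(1+K^5).$$

This is false for $\theta=K^{-22}$. □

**Lemma 4.** Let $\tau\neq\tau'$ be transitions with the same rank and the same label, which is a label of $H$. Suppose that all their children are anchored and that corresponding children have the same signature. Then their targets are anchored and have the same signature.

**Proof:** In some position the two transitions have children $q\ne q'$. Write $\tau=\kappa[q]$. By Lemma 3, both states are bound to $\kappa$. Thus $q'$ occurs in no other slot, and $\tau'=\kappa[q']$. The targets are the successors of $q$ and $q'$, so they are anchored. Since $\sigma_{i+1}(q)=\sigma_{i+1}(q')$, Eq. (7) shows that they have the same signature $\sigma_i$. □

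**Theorem 1.** *Under (5), an accurate run of* `refine` *returns the canonical acceptor.*

**Proof:** Consider first an idle round $i$. The *image* of a true transition is obtained by replacing its states with their signatures. We show that the following statement holds throughout the round.

(∗) Every transition of $H$ is the image of a true transition whose children and target are anchored.

It has the following consequence.

(∗∗) If $t$ has a state and $H$ is defined on $t$, then $\delta(t)$ is anchored and $H$ sends $t$ to $\sigma_i(\delta(t))$.

To deduce (∗∗), use induction on $t$. The true transition at the root of $t$ has anchored children, and their signatures are the children of the transition that $H$ uses there. By (∗), the latter is the image of a true transition with anchored children and target. Either these two true transitions coincide, or Lemma 4 applies to them. In both cases (∗∗) holds for $t$.

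Statement (∗) holds for the empty automaton. Suppose that it holds when $X=X(g)$ is recorded, and consider the true transitions at the roots of those trees in $X$ that have a state. There is at least one, since $C(X)>0$. By (∗∗), their children are anchored and have the signatures listed in $g$. If there is only one, then $X$ is pure and the target is anchored. If there are several, then by Lemma 4 their targets are anchored and share a signature. In either case, (A3) shows that the new transition satisfies (∗).

By (∗), $H$ always has fewer than $K$ transitions, so the inner loop ends through its threshold test. At that moment every candidate has $C(X(g))\le3\eta$. By (∗∗), at most $K$ candidates have $C(X(g))>0$, because each is the image of a true left side. A tree on which $H$ is undefined has a subtree in some $X(g)$. Such trees therefore have total probability at most $3K\eta<1/K\le\rho$.

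It follows that every true transition is used in an accepted tree on which $H$ is defined. By (∗∗), all states are anchored and $H$ is exactly the image of the true automaton.

Equivalent states have equal signatures. Conversely, let $q\ne q'$ have the same signature. One of them is not $\top$ and so has a slot. By Lemma 3 they are twins, and by Lemma 4 their successors have the same signature. Repeat this argument as long as the two states differ. Since successors form no cycle, they eventually coincide. Applying (2) backwards along the two chains gives $P_q=P_{q'}$. Thus, in an idle round, the signature classes are the equivalence classes and $H$ is the canonical acceptor.

Each partition of the states by signature refines the previous one, and there are fewer than $K$ states. Some round is therefore idle. No feature separates equivalent states, so every later round is idle too. In particular the last one is. □

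## 5. Probabilistic inference

We now specify the random choices. A batch consists of $K^{115}$ examples. We have made no attempt to optimize the exponents. The quantity $C(X)$ and the expectation in (6) are estimated by batch averages, and $\langle F\rangle_X$ by their ratio.

With $\varepsilon=K^{-36}$, the offsets are independent and uniform in $\{0,\varepsilon,2\varepsilon,\dots,\theta-\varepsilon\}$. Rounding to a randomly shifted grid is a known way of making estimates reproducible (Impagliazzo et al., 2022).

A run is abandoned if its first $K^3$ examples have more than $K^6$ nodes in total, if any example has more than $K^{32}$ nodes, or if it must divide by zero. Every run then takes time polynomial in $K$.

**Lemma 5.** Under (5), a run is completed and accurate with probability $1-O(1/K)$.

**Proof:** A run reads at most $3K^{117}$ examples. By Markov's inequality and Lemma 1, the two size limits are exceeded with probability $O(K^{-2})$. We may therefore ignore the second limit and assume that the first pool has at most $K^6$ features. All pools then have $O(K^9)$ features.

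At most $K^2$ pairs $(q,z)$ satisfy $P_q(z)\ge1/K$. By (1), an example has such a context $z$ with probability at least $K^{-2}$. So (A1) fails with probability at most $K^2e^{-K}$.

At any step, at most $K^3$ candidates have $C(X(g))>0$, and the others never appear. In all, $O(K^{12})$ averages are computed. Each averages a function of the tree that is bounded by $|t|^2$ and is fixed before the batch is drawn. By Lemma 1 and Chebyshev's inequality, its error exceeds $K^{-47}$ with probability $O(K^{7+94-115})=O(K^{-14})$. Only the independence of different examples is used here.

Suppose that all these errors are at most $K^{-47}$. Then (A2) holds. For a recorded set, the denominator in (6) is at least $K^{-3}$ and the numerator is at most $K^4$. The estimated ratio is thus defined and has error at most $(2K^3+2K^{10})K^{-47}<\varepsilon$.

There are $O(K^{11})$ numbers $\langle F^{(h)}\rangle_q$ with $h\le K$, and each is determined before $\xi_F$ is drawn. The sum $\langle F^{(h)}\rangle_q+\xi_F$ falls within $\varepsilon$ of a multiple of $\theta$ with probability at most $3\varepsilon/\theta=3K^{-14}$. Suppose that none does. A convex combination of such sums from one grid interval stays more than $\varepsilon$ from its ends, so its estimate lies in the same interval. This gives (A3). □

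The complete learner, `identify`, needs no parameters. For a given $K$, it encodes the examples with ranks at most two, makes $K$ independent runs of `refine`, takes the majority result up to renaming of states, and undoes the encoding. For a suitable absolute constant $c_0$, this needs at most $K^{c_0}$ examples and steps whenever (5) holds and the majority is correct. The computation is cut off at that bound.

Given $n$ examples, `identify` takes $K=\lfloor n^{1/c_0}\rfloor$. It uses the same initial examples and the same random bits for all $n$ with the same $K$. Its running time is thus linear in the size of the sample.

**Theorem 2.** *For every stochastic DTA with $L<\infty$, of any rank,* `identify` *converges to the canonical acceptor with probability one. Moreover, there is an absolute constant $c$ such that, if the ranks are at most two, $\gamma>0$ and $0<\alpha\le1/2$, then with probability at least $1-\alpha$ its output is correct for all*

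$$n\ge\Big(\frac{mL\log_2(1/\alpha)}{\rho\,\gamma}\Big)^c .$$

**Proof:** Let $K$ satisfy (5) and exceed a suitable absolute constant. By Theorem 1 and Lemma 5, each run is correct with probability at least $3/4$. By Hoeffding's inequality, the majority is wrong with probability at most $e^{-K/8}$. The sum of these bounds over $K\ge K_1$ is at most $9e^{-K_1/8}$, which proves the second claim. For the first, apply the second to the canonical automaton of the encoded language, whose gap is positive, and let $\alpha\to0$. □

In particular, for ranks at most two the bound holds with $\mu$ in place of $\gamma$, whatever the probabilities.

## 6. Random perturbations

Fix a DTA, and give its transitions independent weights $w_\tau\in(0,1]$, each with a density bounded by $\phi$. Put $p(\tau)=w_\tau/W_s$, where $s$ is the target of $\tau$ and $W_s$ is the total weight of the transitions with that target. We call such weights *$\phi$-smooth*. This is the bounded-density model of Beier and Vöcking (2006). For instance, an adversary may choose any probabilities $p_0$, and we may take $w_\tau=(p_0(\tau)+U_\tau)/2$ with $U_\tau$ uniform in $[0,2/\phi]$, where $\phi\ge2$.

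To bound the gap, let $q\ne q'$, and let $\tau=\kappa[q]$ and $\tau'=\kappa[q']$ be transitions with targets $\hat q$ and $\hat q'$. Write $u=u(q,\kappa)$ and $u'=u(q',\kappa)$. For a transition $\omega$ with target $s$, define

$$\lambda(\omega)=\frac{\mathbf 1[\omega=\tau]}{C_\tau}-\frac{\mathbf 1[s=q]}{C_q}-\frac{\mathbf 1[\omega=\tau']}{C_{\tau'}}+\frac{\mathbf 1[s=q']}{C_{q'}}.$$

Let $\lambda_v$ be the value of $\lambda$ at the transition used by node $v$, and let $\ell(t)=\sum_v\lambda_v$. Then $\mathbb E\ell=0$. The function $\ell$ is the linearization of $\log(u/u')$ in the expected counts.

**Lemma 6.**

$$\mathbb E\,\ell^2=D(q,q',\kappa)+\frac{1-u}{C_\tau}+\frac{1-u'}{C_{\tau'}} .$$

**Proof:** Split the ordered pairs of nodes according to whether they are incomparable:

$$\ell(t)^2=\sum_{v,v'\text{ incomparable}}\lambda_v\lambda_{v'}+2\sum_v\lambda_v\,\ell(t_v)-\sum_v\lambda_v^2. \tag{11}$$

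Given its context, a node of state $\hat q$ uses $\tau$ with probability $C_\tau/C_{\hat q}$. In the expectation of the first sum we may therefore replace $\mathbf 1[\omega=\tau]/C_\tau$ by $\mathbf 1[s=\hat q]/C_{\hat q}$, and similarly for $\tau'$, first at $v$ and then at $v'$. The result is $D(q,q',\kappa)$.

Let $\mathbb E_\tau$ denote expectation over a subtree whose root uses $\tau$. For a function $\Phi$ of subtrees, (1) gives

$$\mathbb E\sum_v\lambda_v\Phi(t_v)=\mathbb E_\tau\Phi-\mathbb E_q\Phi-\mathbb E_{\tau'}\Phi+\mathbb E_{q'}\Phi. \tag{12}$$

Take $\Phi=\ell$. If $r$ is the sibling in $\kappa$, then

$$\mathbb E_\tau\ell=\lambda(\tau)+\mathbb E_q\ell+\mathbb E_r\ell,\qquad \mathbb E_{\tau'}\ell=\lambda(\tau')+\mathbb E_{q'}\ell+\mathbb E_r\ell,$$

with the last terms absent for a unary slot. So (12) equals $\lambda(\tau)-\lambda(\tau')$.

Next take for $\Phi$ the value of $\lambda$ at the root, and let $\bar\lambda(s)$ be its mean at state $s$. Then (12) equals $\lambda(\tau)-\lambda(\tau')-\bar\lambda(q)+\bar\lambda(q')$. The last two terms of (11) thus have total expectation

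$$\lambda(\tau)-\lambda(\tau')+\bar\lambda(q)-\bar\lambda(q'). \tag{13}$$

To allow for coincidences among the states, put

$$\Delta=\frac{\mathbf 1[\hat q=q]-\mathbf 1[\hat q'=q]}{C_q}-\frac{\mathbf 1[\hat q=q']-\mathbf 1[\hat q'=q']}{C_{q'}}.$$

Direct substitution gives

$$\lambda(\tau)-\lambda(\tau')=\frac1{C_\tau}+\frac1{C_{\tau'}}-\Delta,\qquad\bar\lambda(q)-\bar\lambda(q')=\Delta-\frac1{C_q}-\frac1{C_{q'}}.$$

Since $1/C_q=u/C_\tau$ and $1/C_{q'}=u'/C_{\tau'}$, expression (13) has the required value. □

Unless $q$ and $q'$ are twins, then, $D$ and the variance of $\ell$ cannot both be small. We next show that a large variance makes $u/u'$ sensitive to one of the weights, so that it is unlikely to be close to one.

**Theorem 3.** *For every DTA of size $m$ and ranks at most two, with $\phi$-smooth weights, and for all $b\ge1$ and $\zeta>0$,*

$$\Pr_w\big[\,B\le b\ \text{ and }\ \gamma<\zeta\,\big]\le16\,\phi\,m^4b^5\zeta .$$

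**Proof:** Since $\phi\ge1$, we may assume $\zeta\le1/(2b^2)$.

Let $\Lambda_{rs}$ be the expected number of children of state $r$ of a node of state $s$. Every state can be reached by expanding $\top$, so $L$ is finite exactly when $\Lambda$ has spectral radius below one. On this open set of weights, the vector $C=(C_s)_s$ is the unique solution of

$$(\mathrm{Id}-\Lambda)\,C=\mathbf 1_\top, \tag{14}$$

and it depends smoothly on $w$.

Let $w$ satisfy $B\le b$ and $\gamma<\zeta$. Then there are distinct states $q,q'$ that are not twins, and a slot $\kappa$, with $u>0$, $|u-u'|<\zeta$ and $|D|<\zeta$. As $u\ge1/b>\zeta$, we have $u'>0$ and hence $u'\ge1/b$. The function $G=\log(u/u')$ therefore satisfies

$$|G(w)|\le b\zeta. \tag{15}$$

One of $q,q'$ has a second slot, so $1-u\ge1/b$ or $1-u'\ge1/b$. Lemma 6 gives $\mathbb E\ell^2\ge b^{-2}-\zeta\ge1/(2b^2)$.

Keep $\lambda$ and $\ell$ fixed at their values for $w$. For each transition $\omega$, say $f(q_1,\dots,q_k)\to s$, define

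$$a(\omega)=\lambda(\omega)+\sum_j\mathbb E_{q_j}\ell-\mathbb E_s\ell ,$$

with the expectations also taken at $w$. For each $s$, the sum of $w_\omega a(\omega)$ over the transitions with target $s$ is zero. In an accepted tree, the sum of $a$ over the nodes telescopes to $\ell(t)-\mathbb E\ell=\ell(t)$. This is the telescoping behind the performance difference lemma of Kakade and Langford (2002).

It follows that $\mathbb E\ell^2\le\mathbb E|t|^2\max_\omega a(\omega)^2$. By Lemma 1, some $\omega$ has $|a(\omega)|\ge1/(4b^3)$. It also follows that, for weights $w'$ near $w$,

$$\mathbb E_{w'}\ell=\sum_s\frac{C_s(w')}{W_s(w')}\sum_{\omega'\text{ with target }s}w'_{\omega'}\,a(\omega').$$

Since $G=\log C_\tau-\log C_q-\log C_{\tau'}+\log C_{q'}$, the functions $G(w')$ and $\mathbb E_{w'}\ell$ have the same gradient at $w$. The inner sums vanish there. If $s$ is the target of $\omega$, we obtain

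$$\Big|\frac{\partial G}{\partial w_\omega}(w)\Big|=\frac{C_s\,|a(\omega)|}{W_s}\ge\frac1{4mb^4}. \tag{16}$$

Now fix $\tau$, $\tau'$, $\omega$ and all weights other than $w_\omega$. We bound the measure of the set of values of $w_\omega$ for which $L<\infty$ and (15) and (16) hold. If $G$ does not depend on $w_\omega$, this set is empty. Otherwise $y=p(\omega)$ is a strictly increasing function of $w_\omega$. The probabilities of the transitions with target $s$ are affine in $y$, and only column $s$ of $\Lambda$ depends on $y$.

By Cramer's rule in (14), $\det(\mathrm{Id}-\Lambda)\,C_r$ is affine in $y$ for each state $r$, and constant for $r=s$. Hence $\det(\mathrm{Id}-\Lambda)\,C_\tau$ and $\det(\mathrm{Id}-\Lambda)\,C_{\tau'}$ are affine too. So $e^G$ is a nonconstant ratio of polynomials of degree at most two in $y$, and $G$ takes each value at most twice.

By change of variables, the integral of $|\partial G/\partial w_\omega|$ over the set where (15) holds is at most $4b\zeta$. The set where (16) also holds has measure at most $16mb^5\zeta$, and so probability at most $16\phi mb^5\zeta$. The pair $(\tau,\tau')$ determines $(q,q',\kappa)$. A union bound over the at most $m^3$ choices of $(\tau,\tau',\omega)$ completes the proof. □

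**Theorem 4.** *There is an absolute constant $c$ with the following property. Take any DTA of size $m$, of any rank, with $\phi$-smooth weights, and let $0<\beta<1$. With probability at least $1-\beta$ over the weights, either $L=\infty$ or the following holds for every $0<\alpha\le1/2$. With probability at least $1-\alpha$ over the examples and its own random bits, the linear-time algorithm* `identify` *returns the canonical acceptor for all*

$$n\ge\Big(\frac{m\,\phi\,L\,\log_2(1/\alpha)}{\rho\,\beta}\Big)^{c}.$$

**Proof:** Encode the automaton with ranks at most two. Each added transition is the only one with its target, so we may give it a uniform weight without changing the distribution. The weights are then still $\phi$-smooth.

For $j=1,2,\dots$, apply Theorem 3 to the encoded automaton with $b=2^j$ and $\zeta=\beta/(16\phi m^42^{6j})$. The exceptional probabilities sum to at most $\beta$. Outside these events, if $L<\infty$, choose $j$ with $2^{j-1}\le B\le2^j$. Then

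$$\gamma\ge\frac{\beta}{2^{10}\,\phi\,m^4B^6},$$

and Theorem 2 gives the result. □

Once the acceptor is known, its probabilities can be estimated by counting. Each transition count has mean at least $\rho$ and, by Lemma 1, polynomially bounded variance. Polynomially many examples therefore give any inverse-polynomial relative accuracy.

## 7. An example

Let $d\ge3$ and $\mathbf s\in\{0,1\}^d$, with $s_1=s_d=1$. Consider the following transitions, where $x,y,y'\in\{0,1\}$, $1\le i\le d$, and sums are taken modulo two:

$$\begin{aligned}
&a\to e,\qquad b\to e,\\
&x\to c_0^x,\qquad f_1(c_{i-1}^x,e)\to c_i^x,\\
&o\to q_0^0,\qquad f_2(q_{i-1}^y,c_d^x)\to q_i^{\,y+s_ix}\quad(\text{with }y=0\text{ when }i=1),\\
&f_3(q_d^y,q_d^{y'})\to S,\qquad \#(S)\to\top .
\end{aligned}$$

An accepted tree has two branches, each spelling a string of $d$ bits. Each bit lies at the bottom of a chain with $d$ further random leaves. Clearly $m=O(d)$ and $L=O(d^2)$.

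Let all weights lie in $[1/2,1]$. Every binary choice then has probabilities in $[1/3,2/3]$. By downward induction, each $q_i^y$ occurs in the left branch with probability at least $1/3$. It follows that $\rho\ge1/9$.

For uniform weights, $\phi=2$, and Theorem 4 gives identification in time polynomial in $d/\beta$ and $\log(1/\alpha)$. On the other hand, every tree of state $c_d^x$ has $\pi(t)\le(2/3)^d$. This has three consequences for the earlier guarantees.

- The guarantee of Carrasco et al. (2001) requires the sample to contain a fixed representative subtree of every canonical state. For $c_d^0$, this takes exponentially many examples.
- Every context of $q_1^0$ or $q_1^1$ has probability at most $(2/3)^d$, by (2). These states are not twins, so by Theorem 3 they are almost surely inequivalent. Hence $\mu\le(2/3)^d$.
- The Hankel matrix $(T(z[t]))_{z,t}$ has squared Frobenius norm $\sum_t|t|\,T(t)^2\le L(2/3)^d$. All its singular values are exponentially small.

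The same family shows why some weights must be excluded, by an adaptation of the reduction of Kearns et al. (1994). Give weight $1/2$ to the two transitions labeled $f_3$ with $y\ne y'$, and weight one to all others. The branches then spell $\mathbf x$ and $\mathbf x+\mathbf v$, where $\mathbf x$ is uniform and independent of $\mathbf v$. The bit $\mathbf s\cdot\mathbf v$ equals one with probability $1/3$, and $\mathbf v$ is uniform given this bit.

Now take a uniform string $(v_2,\dots,v_{d-1})$, labeled by its parity with respect to $(s_2,\dots,s_{d-1})$, with the label flipped with probability $1/3$. Choose $v_1$ at random and let $v_d$ be the label plus $v_1$. This produces $\mathbf v$ with the right law, and hence a random tree. The states $q_d^0$ and $q_d^1$ are inequivalent, so running the canonical acceptor on branches that spell the zero vector and the unit vectors reveals $\mathbf s$. A time bound polynomial in $m$, $L$ and $1/\rho$ for all weights would thus solve parity with noise rate $1/3$ in polynomial time.

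## 8. Conclusions

One linear-time algorithm identifies every stochastic regular tree language of finite expected size in the limit. For every structure and most probabilities, it does so after polynomially many examples. The result concerns exact identification, which is why the frequency of the rarest transition appears. We have not obtained an approximate version free of $\rho$, as is known for distinguishable string automata. Our exponents are also far too large for practical use. Both questions remain open.

## References

Bailly, R., Habrard, A., & Denis, F. (2010). A spectral approach for probabilistic grammatical inference on trees. In *Proceedings of ALT 2010*.

Balle, B., Castro, J., & Gavaldà, R. (2013). Learning probabilistic automata: A study in state distinguishability. *Theoretical Computer Science, 473*, 46–60.

Beier, R., & Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing, 35:4*, 855–881.

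Bhaskara, A., Chen, A., Perreault, A., & Vijayaraghavan, A. (2019). Smoothed analysis in unsupervised learning via decoupling. In *Proceedings of FOCS 2019*.

Carrasco, R. C., Oncina, J., & Calera-Rubio, J. (2001). Stochastic inference of regular tree languages. *Machine Learning, 44*, 185–197.

Cheng, Y. (2026). Polynomial-time learning of random automata from one label per word. arXiv:2611.32959.

Clark, A. (2006). PAC-learning unambiguous NTS languages. In *Proceedings of ICGI 2006*.

Clark, A., & Fijalkow, N. (2020). Consistent unsupervised estimators for anchored PCFGs. *Transactions of the Association for Computational Linguistics, 8*.

Clark, A., & Thollard, F. (2004). PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research, 5*, 473–497.

Cohen, S. B., Stratos, K., Collins, M., Foster, D. P., & Ungar, L. (2014). Spectral learning of latent-variable PCFGs: Algorithms and sample complexity. *Journal of Machine Learning Research, 15*, 2399–2449.

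Denis, F., & Habrard, A. (2007). Learning rational stochastic tree languages. In *Proceedings of ALT 2007*.

Fisman, D., Nitay, D., & Ziv-Ukelson, M. (2023). Learning of structurally unambiguous probabilistic grammars. *Logical Methods in Computer Science, 19:1*.

Impagliazzo, R., Lei, R., Pitassi, T., & Sorrell, J. (2022). Reproducibility in learning. In *Proceedings of STOC 2022*.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *Proceedings of ICML 2002*.

Kalai, A. T., & Teng, S.-H. (2008). Decision trees are PAC-learnable from most product distributions: A smoothed analysis. arXiv:0812.0933.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. E., & Sellie, L. (1994). On the learnability of discrete distributions. In *Proceedings of STOC 1994*.

Korchinski, D. J., Favero, A., & Wyart, M. (2026). Learn from your own latents and not from tokens: A sample-complexity theory. arXiv:2605.27734.

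Palmer, N., & Goldberg, P. W. (2007). PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. *Theoretical Computer Science, 387:1*, 18–31.

Ren, Y., Dandi, Y., Krzakala, F., & Lee, J. D. (2026). Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.

Ron, D., Singer, Y., & Tishby, N. (1998). On the learnability and usage of acyclic probabilistic finite automata. *Journal of Computer and System Sciences, 56:2*, 133–152.

Spielman, D. A., & Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM, 51:3*, 385–463.
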